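# Evaluating Sparse Einsum Without Knowing the Contraction Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Einsum expressions are evaluated by contracting their input tensors in some order. With coordinate lists, the cost of an order depends on the sparsity of its intermediate tensors, which is revealed only during the evaluation. Here, we show that an algorithm can nevertheless compete with the order that is best in hindsight. Let $M$ be the length of the longest coordinate list under the best pairwise order, where entries that vanish only by cancellation are kept. Every expression with $m$ indices and rational input of bit length $N$ can be evaluated exactly and deterministically in time $M^{O(\log m)}N^{O(1)}$, without knowing the order or $M$. The algorithm does not find a good order. Indeed, we show that it is NP-hard to tell expressions with $M\le N$ from expressions where $M$ exceeds every quasi-polynomial in $N$. Instead, the algorithm computes the algebraic identities that a good order would imply. No algorithm can lower the exponent $\log m$ to $(\log m)^{1-\varepsilon}$, unless learning with errors in dimension $d$ with polynomial modulus can be solved in time $2^{d^{1-\Omega(1)}}$.

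## 1 Introduction

Einsum is a common language for probabilistic inference, model counting, database queries, and quantum circuit simulation. Its cost is well understood for dense tensors with axes of constant size. The best contraction order has cost exponential in a treewidth, and treewidth approximation finds an order whose cost is polynomial in the optimum [19]. Staudt et al. [23] showed that sparsity changes this picture. Their grid formulas need exponentially many operations with multidimensional arrays, but only linearly many in the formula size with coordinate lists. They also observed that sparsity arises dynamically in practice and is hard to predict. Their hybrid algorithm therefore switches formats along a fixed order, and they leave the sparsity-aware choice of the order open.

This raises a basic question. *If some unknown order keeps all intermediate tensors sparse, can the expression be evaluated quickly?*

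Existing methods do not answer it. Sparse tensor optimizers plan with estimated sizes [10]. Bounds in terms of fractional hypertree width [1, 13, 15] account for the sparsity of the inputs, but are exponential already on the grid formulas. Dynamic programming over subsets of tensors and Marx's algorithm [20] adapt to the data, but take time exponential in the number of tensors or indices. Local consistency solves constraint problems without finding a decomposition, provided that its bags are covered by a family of relations supplied in advance [8, 14]. Proof systems for tensor-based model counting [6] describe how short an evaluation can be. We know of no earlier algorithm whose running time is even quasi-polynomial in the cost of the best sparse order.

We give such an algorithm, together with two lower bounds. Let $M$ be the length of the longest coordinate list under the best pairwise order, without credit for cancellations. Let $m$ be the number of indices and $N$ the input length.

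1. Every expression with rational entries can be evaluated in time $M^{O(\log m)}N^{O(1)}$ (Theorem 1).
2. This cannot be achieved by searching for an order, unless NP has quasi-polynomial algorithms. It is NP-hard to distinguish $M\le N$ from $\log M\ge 2^{(\log N)^{1-\varepsilon}}$ (Theorem 2).
3. The exponent $\log m$ cannot be replaced by $(\log m)^{1-\varepsilon}$, assuming that learning with errors needs time $2^{d^{1-o(1)}}$ in dimension $d$ (Theorem 3).

Our algorithm uses three known ideas: bounded-degree polynomial calculus [9], swapping two configurations on the components where they disagree [5, 16], and isolating a basis by weights, as in identity testing with an unknown variable order [2]. Its new steps are a linear system that captures the swaps at all cuts of the unknown order at once, and a proof that the resulting identities determine the value of the expression.

## 2 Einsum expressions and contraction orders

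In this section, we fix the cost model. We consider expressions $\text{einsum}(I_1,\dots,I_n\to O;\ T_1,\dots,T_n)$ with $m\ge2$ distinct indices, each of which occurs in some input tensor. The inputs are coordinate lists with rational entries, and $N$ is the bit length of the whole input. Logarithms are to base two.

### 2.1 Contraction orders

A *contraction order* is a rooted binary tree whose leaves are the input tensors. We identify a node with the set $S$ of tensors below it. An index is *open* at $S$ if it occurs in $S$ and also outside $S$ or in $O$. We write $\partial S$ for the set of open indices. The intermediate tensor at $S$ is the product of the tensors in $S$, summed over their indices that are not open. Contracting axis by axis is covered by this model when tensors are combined two at a time.

### 2.2 Sparse contraction size

A *solution* of $S$ is an assignment to its indices at which all tensors in $S$ are nonzero. The *pattern* $R_S$ is the set of restrictions of these solutions to $\partial S$. For nonnegative inputs, it is exactly the set of nonzero positions of the intermediate tensor. For signed inputs, it also contains the positions where nonzero terms cancel.

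The *size* of an order is the largest cardinality of an input list or of a pattern at one of its nodes. The *sparse contraction size* $M$ is the smallest size of any order, taken to be at least two.

Given a best order, the expression can be evaluated in time $M^2N^{O(1)}$. Conversely, pairwise contraction of nonnegative inputs takes time $\Omega(M)$ under every order and every policy for switching between arrays and coordinate lists.

## 3 Evaluation without an order

In this section, we show how to compete with the best order. Two solutions that agree on the open indices of a node can be cut there and recombined. This gives quadratic identities among weighted sums of low-degree polynomials. We compute a space of valid identities that contains all of these, and use it to sum out the indices in an arbitrary sequence. The best order appears only in the analysis.

### 3.1 Boolean networks

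We first treat *Boolean networks*, that is, expressions with scalar output, axes $\{0,1\}$, and positive integers as listed entries. We call the indices *variables* and denote them by $x_1,\dots,x_\ell$. Let $\Omega\subseteq\{0,1\}^\ell$ be the set of solutions of the whole network, and let $W(x)$ be the product of the entries selected by $x$. The value of the network is $Z=\sum_{x\in\Omega}W(x)$.

Fix an integer $r\ge1$ and a prime $p$. All polynomials are multilinear over $\mathbb F_p$, and products are reduced by $x_v^2=x_v$. Let $B$ be the number of monomials of degree at most $r$. A procedure is *efficient* if it runs in time polynomial in $N$, $B$, and $\log p$. For a constant integer $c$, there are at most $B^{4c}$ monomials of degree at most $cr$ in $4\ell$ variables, so linear algebra on them is efficient.

We call $r$ *sufficient* if $M^2\le2^r$. The algorithm does not know whether this holds. Our procedures may therefore report failure, but they never return a wrong result.

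Sparsity enters through a standard interpolation fact, see for instance [21].

**Lemma 1.** *Every function on a nonempty set $R\subseteq\{0,1\}^k$ agrees with a polynomial of degree at most $\log|R|$.*

*Proof.* We use induction on $|R|$. The case $|R|=1$ is clear. Otherwise, split $R$ by a nonconstant variable $x_v$, and let $x_v=c$ on the smaller part. Interpolate the function $f$ on the larger part by $f_0$, and interpolate $f-f_0$ on the smaller part by $f_1$. Then $\deg f_1\le\log|R|-1$, and $f_0+[x_v=c]f_1$ agrees with $f$ on $R$. $\square$

### 3.2 Test sets

A set $X\subseteq\Omega$ is a *test set for degree $D$* if, for every polynomial $f$ of degree at most $D$ that does not vanish on $\Omega$, it contains the lexicographically first solution with $f(x)\ne0$.

We construct test sets with polynomial calculus. Let $E=2D+3r+2$, and let $J$ be the smallest linear space of polynomials with the following two properties.

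1. It contains every polynomial of degree at most $E$ in the variables of a single input tensor that vanishes on the list of that tensor.
2. If $f\in J$ and $\deg f<E$, then $x_vf\in J$ for every $v$.

All members of $J$ vanish on $\Omega$. Moreover, $fg\in J$ whenever $f\in J$ and $\deg f+\deg g\le E$. For $D=O(r)$, we can compute $J$ efficiently by applying the second rule until the dimension stops growing.

**Lemma 2.** *If $M\le2^r$, then $J$ contains every polynomial of degree at most $D$ that vanishes on $\Omega$.*

*Proof.* Fix a best order. Call a polynomial *$S$-small* if it is a sum of products $uw$, where $u$ has degree at most $r+1$ and uses only $\partial S$, and $w$ has degree at most $D$ and uses only variables of $S$. We show by induction that every $S$-small polynomial $f$ that vanishes on the solutions of $S$ lies in $J$. At the root, this gives the lemma.

**Base case.** At a leaf, the claim follows from the first rule.

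**Inductive step.** Let $S$ have children $S_1$ and $S_2$. For $a\in R_{S_1}$, Lemma 1 gives a polynomial $e_a$ of degree at most $r$ in $\partial S_1$ that is the indicator of $a$ on $R_{S_1}$. By induction, $J$ contains
$$1-\sum_a e_a\qquad\text{and}\qquad (x_v-a_v)e_a\quad\text{for }v\in\partial S_1. \tag{1}$$
The same holds for the analogous polynomials $e_b$ with $b\in R_{S_2}$. Since $\deg f\le D+r+1$, all multiplications below stay within degree $E$.

By (1), we have $f\equiv\sum_{a,b}e_ae_bf$ modulo $J$. If $a$ and $b$ disagree on a common variable $v$, then $e_ae_bf\in J$, because $(x_v-a_v)-(x_v-b_v)=\pm1$. Otherwise, (1) gives $e_ae_bf\equiv e_ae_bf_{ab}$, where $f_{ab}$ is obtained by substituting $a$ and $b$ into $f$. Since $\partial S\subseteq\partial S_1\cup\partial S_2$, the degree of $f_{ab}$ is at most $D$.

Let $F_j$ be the space of polynomials of degree at most $D$ in the variables of $S_j$ that are not open at $S_j$. These two variable sets are disjoint, and $f_{ab}\in F_1\otimes F_2$. Let $G_1\subseteq F_1$ consist of the polynomials that vanish on all extensions of $a$ to a solution of $S_1$, and define $G_2$ likewise for $b$. Any two such extensions combine into a solution of $S$. Thus $f_{ab}$ vanishes on the product of the two sets of extensions, which means
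$$f_{ab}\in G_1\otimes F_2+F_1\otimes G_2 .$$
For $g\in G_1$, the polynomial $e_ag$ is $S_1$-small and vanishes on the solutions of $S_1$. It therefore lies in $J$, and so does $e_ag\cdot e_bg'$ for every $g'\in F_2$. The other summand is symmetric. Hence $e_ae_bf_{ab}\in J$, and so $f\in J$. $\square$

**Lemma 3.** *For $D=O(r)$, there is an efficient procedure that returns a test set for degree $D$ or fails. It does not fail if $M\le2^r$.*

*Proof.* Start with $X=\emptyset$ and search the prefixes $\rho$ of assignments depth first, in lexicographic order. At $\rho$, delete all list entries that contradict $\rho$, and compute the space $J_\rho$ of the resulting network. Prune $\rho$ if $J_\rho$ contains every polynomial of degree at most $D$ that vanishes on the current $X$. Add every unpruned full assignment that is a solution to $X$. Fail if more than $(\ell+1)B_D$ prefixes are unpruned, where $B_D$ is the number of monomials of degree at most $D$.

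Suppose that the search arrives at $\rho$ while a polynomial $f$ of degree at most $D$ vanishes on $X$. Suppose also that $x$ is the first solution extending $\rho$ with $f(x)\neq0$. Then $f$ continues to vanish on $X$ until $x$ is reached, and $f\notin J_{\rho'}$ for every prefix $\rho'$ of $x$. Therefore, $x$ is added. For the empty prefix, this shows that the result is a test set.

Now let $M\le2^r$. Deleting entries does not increase $M$, so Lemma 2 applies to every $J_\rho$. Hence every unpruned prefix has such a pair $f,x$ and is a prefix of an added solution. Likewise, every added solution lowers the dimension of the space of polynomials of degree at most $D$ that vanish on $X$. So at most $B_D$ solutions are added, and the procedure does not fail. $\square$

### 3.3 Exchange identities

Let $\mathcal A_d$ be the space of functions $\Omega\to\mathbb F_p$ given by polynomials of degree at most $d$. We view $\mathcal A_d\otimes\mathcal A_{d'}$ as a space of functions on $\Omega\times\Omega$. From now on, $X$ is a test set for degree $4r$. For $d,d'\le4r$, these functions are determined by their values on $X$ and $X\times X$, respectively.

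An *exchange* is a quadruple $(x,x',y,y')$ of solutions such that, on the variables of each input tensor, $(y,y')$ equals either $(x,x')$ or $(x',x)$. Every exchange satisfies, over the integers,
$$W(x)W(x')=W(y)W(y')\qquad\text{and}\qquad x+x'=y+y'. \tag{2}$$
The exchanges are the solutions of a Boolean network on $4\ell$ variables, with one tensor for each $T_i$. Its lists have at most $2M^2$ entries, and its pattern at $S$ is contained in $R_S^4$. Its sparse contraction size is thus at most $M^4$. We apply Lemma 3 to it, with $2r$ in place of $r$, to obtain a test set $Y$ for degree $2r$. This succeeds if $r$ is sufficient.

Let $U$ and $V$ be disjoint sets of variables. A function $K\in\mathcal A_r\otimes\mathcal A_r$ *separates $U$ from $V$* if the following two conditions hold.

**(K1)** $K(x,x')=K(y,y')$ for every exchange.

**(K2)** There are functions $K_v\in\mathcal A_r\otimes\mathcal A_r$, one for each variable, such that $K_v=K$ for $v\in U$, $K_v=0$ for $v\in V$, and
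$$(x_u-x'_u)(x_v-x'_v)(K_u-K_v)=0\quad\text{on }\Omega\times\Omega$$
whenever $u$ and $v$ occur in a common input tensor.

Write $x^U=\prod_{v\in U}x_v$. Let $\mathcal N\subseteq\mathcal A_{4r}\otimes\mathcal A_{2r}$ be the span of all functions
$$K(x,x')\;x^U\big(x^V-(x')^V\big), \tag{3}$$
where $|U|\le2r$, $|V|\le r$, and $K$ separates $U$ from $V$.

Both conditions are linear in $K$ and the $K_v$. It suffices to impose (K1) on $Y$ and (K2) on $X\times X$. Since there are at most $B^3$ pairs $(U,V)$, a basis of $\mathcal N$ can be computed efficiently from the two test sets. We first show that every member of $\mathcal N$ gives a valid identity.

**Lemma 4.** *For every $Q\in\mathcal N$, every linear map $h:\mathbb Z^\ell\to\mathbb Z$, and every integer $s$,*
$$\sum_{\substack{x,x'\in\Omega\\ h(x)+h(x')=s}}W(x)W(x')\,Q(x,x')=0\quad\text{in }\mathbb F_p .$$

*Proof.* We may assume that $Q$ has the form (3). For a pair $(x,x')$, consider the graph on the variables where $x$ and $x'$ differ, with two variables adjacent if they occur in a common tensor. Obtain $(y,y')$ by swapping $x$ and $x'$ on all components that meet $V$. The differing variables of one tensor lie in a single component, so $(x,x',y,y')$ is an exchange. The graph is unchanged by the swap, so the map $(x,x')\mapsto(y,y')$ is an involution. By (2) and (K1), it preserves the range of summation, the weight, and $K$.

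By (K2), the value $K_v(x,x')$ is constant on each component. If $K(x,x')\ne0$, then no component meets both $U$ and $V$, and therefore $y^Uy^V=x^U(x')^V$. Reindexing by the involution shows that the two terms of (3) have the same weighted sum. $\square$

Next, we identify members of $\mathcal N$ that come from a best order. Let $r$ be sufficient and fix such an order. Removing a node $\nu$ from the tree leaves at most three subtrees. Let $P_j$ be the set of variables that occur only in tensors of the $j$-th subtree, with $P_j=\emptyset$ if this subtree is missing. The other variables form the *bag* of $\nu$. Grouping the solutions by their values on the bag partitions $\Omega$ into the *cells* of $\nu$.

The bag of a leaf consists of the variables of its tensor. The bag of a node with children $S_1,S_2$ is contained in $\partial S_1\cup\partial S_2$. So a node has at most $M^2\le2^r$ cells, and by Lemma 1 the indicator $e$ of a cell lies in $\mathcal A_r$. No tensor contains variables from two different sets $P_j$. Each cell is therefore a product $C_1\times C_2\times C_3$, where $C_j$ is a set of assignments to $P_j$.

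A *product term* is a nonzero function $eg_1g_2g_3\in\mathcal A_{4r}$, where $e$ is the indicator of a cell of some node and $g_j$ is a polynomial of degree at most $r$ in the variables $P_j$ of that node.

**Lemma 5.** *Let $r$ be sufficient. For every product term, $\mathcal N$ contains*
$$eg_1g_2\otimes e-eg_1\otimes eg_2\qquad\text{and}\qquad eg_1g_2g_3\otimes e-eg_1g_2\otimes eg_3 .$$

*Proof.* Let $K=e\otimes e$. Whether both $x$ and $x'$ lie in the cell depends only on $x+x'$, so (K1) follows from (2).

Let $V\subseteq P_j$ and $U\cap P_j=\emptyset$. Put $K_v=0$ for $v\in P_j$ and $K_v=K$ otherwise. If $v\in P_j$ and $u\notin P_j$ occur in a common tensor, then $u$ is in the bag, and thus $(x_u-x'_u)K=0$. This gives (K2).

The claim follows by expanding the $g_i$ into monomials, with $j=2$ for the first function and $j=3$ for the second. $\square$

### 3.4 Leading sums

Fix $i\in\{0,\dots,\ell\}$. The *height* of a solution is the number written by its first $i$ bits,
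$$h_i(x)=\sum_{j\le i}2^{i-j}x_j .$$
The *level* $\operatorname{lev}(f)$ of a function on $\Omega$ is the smallest height of a solution with $f(x)\ne0$, and $\operatorname{lev}(0)=\infty$. The *initial part* of $f$ agrees with $f$ at this height and is zero elsewhere. The *leading sum* of $f$ is
$$\operatorname{lead}(f)=\sum_{x\in\Omega:\ h_i(x)=\operatorname{lev}(f)}W(x)f(x).$$
For $i=\ell$, a leading sum has a single term. For $i=0$, we have $\operatorname{lead}(1)=Z \bmod p$. The algorithm will move from the first case to the second.

A basis of a space of functions is *adapted* if its initial parts are linearly independent. This notion makes sense on any finite set with integer heights. We use three facts about it.

**(F1)** A basis $(f_j)$ is adapted exactly if $\operatorname{lev}(\sum_jc_jf_j)=\min\{\operatorname{lev}(f_j):c_j\ne0\}$ for all coefficients. Indeed, at this minimal height, the combination equals the corresponding combination of initial parts. In particular, the leading sums of an adapted basis determine those of the whole space.

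**(F2)** An adapted basis of a subspace extends to an adapted basis of the space. For each $s$, restrict the functions of level at least $s$ to height $s$. Extend the given initial parts of level $s$ to a basis of these restrictions, and choose preimages.

**(F3)** On a product set whose height is a constant plus the sum of the heights of its factors, products of adapted bases are adapted. This holds because levels add, up to the constant, and initial parts multiply.

Since $h_i$ is nondecreasing in the lexicographic order, restriction to the test set $X$ preserves all levels in $\mathcal A_{4r}$. By (F1) and (F2), we can thus compute and extend adapted bases of $\mathcal A_d$, for $d\le4r$, efficiently on $X$.

The next lemma is the main structural step. It splits a function into product terms without introducing terms of lower level.

**Lemma 6.** *Let $r$ be sufficient. Every $g\in\mathcal A_{2r+1}$ is a sum of product terms whose levels are at least $\operatorname{lev}(g)$.*

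*Proof.* Call a function *low on $P$* if, for every assignment to the variables outside $P$, it agrees on the corresponding solutions with a polynomial of degree at most $r$ in $P$. These functions form a linear space, and they are also low on every subset of $P$.

*Splitting at an edge.* An edge of the order divides the input tensors into two sides. Let $P$ and $P'$ be the variables that occur only on the first and only on the second side. After fixing all other variables, the solutions form a product $C\times C'$. Let $F$ and $F'$ be the spaces of functions of degree at most $r$ on $C$ and $C'$. Extend adapted bases of $F$ and $F'$ to adapted bases of all functions on $C$ and $C'$.

Every monomial of degree at most $2r+1$ has degree at most $r$ in $P$ or in $P'$. Hence the expansion of $g$ in the product basis uses only elements $f\otimes f'$ with $f\in F$ or $f'\in F'$. By (F1) and (F3), each of them has level at least $\operatorname{lev}(g)$. Collect the elements with $f\in F$ in one part and the rest in another, for every assignment to the fixed variables. This writes $g$ as a sum of two functions of level at least $\operatorname{lev}(g)$, one low on $P$ and one low on $P'$.

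*Collecting at a node.* For a node $\nu$ and an incident edge $\eta$, let $g_{\nu,\eta}$ be the part that was made low on the side of $\eta$ containing $\nu$. Define
$$g_\nu=g-\sum_{\eta\ni\nu}g_{\nu,\eta}.$$
The two parts of each edge sum to $g$, and a tree has one more node than edges. Therefore, $\sum_\nu g_\nu=g$. Moreover, $\operatorname{lev}(g_\nu)\ge\operatorname{lev}(g)$.

Let $\eta_j$ be the edge from $\nu$ to its $j$-th subtree. The function $g-g_{\nu,\eta_j}$ is low on $P_j$. For $k\ne j$, the $j$-th subtree lies on the same side of $\eta_k$ as $\nu$, so $g_{\nu,\eta_k}$ is low on $P_j$ as well. Thus $g_\nu$ is low on each of $P_1,P_2,P_3$.

*Expanding on a cell.* On a cell $C_1\times C_2\times C_3$ of $\nu$, it follows that $g_\nu$ lies in $F_1\otimes F_2\otimes F_3$, where $F_j$ is the space of functions of degree at most $r$ on $C_j$. Expand it in a product of adapted bases. By (F1) and (F3), this gives product terms of level at least $\operatorname{lev}(g_\nu)$. Summing over all cells and nodes proves the lemma. $\square$

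For a cell, consider the total weight of its solutions of minimal height $h_i$. This is an integer between $1$ and $Z$. We call the prime $p$ *good* if it divides none of these integers, over all cells of the fixed order and all $1\le i\le\ell$. For a good prime, $\operatorname{lead}(e)\ne0$ for every cell indicator $e$.

**Lemma 7.** *Let $1\le i\le\ell$. Given the two test sets and the leading sums on $\mathcal A_{2r}$, an efficient procedure computes the leading sums on $\mathcal A_{2r+1}$ or fails. It does not fail if $r$ is sufficient and $p$ is good.*

*Proof.* Compute an adapted basis $f_1,\dots,f_c$ of $\mathcal A_{4r}$ whose first $a$ elements span $\mathcal A_{2r}$ and whose first $b$ elements span $\mathcal A_{2r+1}$. Put $s_j=\operatorname{lev}(f_j)$. Write each $Q\in\mathcal N$ as $\sum_{j\le c,\,k\le a}q_{jk}\,f_j\otimes f_k$. Let $\mathcal N_s$ be the subspace on which $q_{jk}=0$ whenever $s_j+s_k<s$.

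We set up a linear system in unknowns $\lambda_1,\dots,\lambda_c$. It contains the equations $\lambda_j=\operatorname{lead}(f_j)$ for $j\le a$, and the equations
$$\sum_{s_j+s_k=s}q_{jk}\,\lambda_j\operatorname{lead}(f_k)=0\qquad\text{for all }s\text{ and all }Q\in\mathcal N_s. \tag{4}$$
At most $ac$ values of $s$ matter, and a basis of each $\mathcal N_s$ suffices. The procedure returns $\lambda_1,\dots,\lambda_b$ if the system determines them uniquely, and fails otherwise.

*Correctness.* The sum of $W(x)W(x')f_j(x)f_k(x')$ over all pairs of total height $s$ is zero if $s_j+s_k>s$. It equals $\operatorname{lead}(f_j)\operatorname{lead}(f_k)$ if $s_j+s_k=s$. By Lemma 4, the true leading sums therefore solve the system.

*Uniqueness.* Let $r$ be sufficient and $p$ good, and let $\delta$ be the difference of two solutions. For $f=\sum_j\alpha_jf_j$, define
$$\Delta_s(f)=\sum_{j:\,s_j=s}\alpha_j\delta_j,\qquad \Delta(f)=\Delta_{\operatorname{lev}(f)}(f).$$
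Each $\Delta_s$ is linear and vanishes on $\mathcal A_{2r}$. By (F1), it also vanishes on functions of level greater than $s$.

Take nonzero $f\in\mathcal A_{4r}$ and $f'\in\mathcal A_{2r}$, and let $s=\operatorname{lev}(f)+\operatorname{lev}(f')$. By (F1), the coefficients of $f\otimes f'$ vanish for $s_j+s_k<s$. For these coefficients and $\lambda=\delta$, the left side of (4) equals $\Delta(f)\operatorname{lead}(f')$.

In each function of Lemma 5, the two tensor products have the same total level, because the cell is a product set. So (4) applies and gives
$$\Delta(eg_1g_2)\operatorname{lead}(e)=\Delta(eg_1)\operatorname{lead}(eg_2),$$
$$\Delta(eg_1g_2g_3)\operatorname{lead}(e)=\Delta(eg_1g_2)\operatorname{lead}(eg_3).$$
We have $\Delta(eg_1)=0$, since $eg_1\in\mathcal A_{2r}$, and $\operatorname{lead}(e)\ne0$. Hence $\Delta$ vanishes on all product terms. Consequently, $\Delta_s$ vanishes on all product terms of level at least $s$. For $j\le b$, Lemma 6 now gives $\delta_j=\Delta_{s_j}(f_j)=0$. $\square$

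### 3.5 The algorithm

One additional degree is exactly what is needed to sum out one more variable.

**Lemma 8.** *There is an efficient procedure that returns $Z\bmod p$ or fails. It does not fail if $r$ is sufficient and $p$ is good.*

*Proof.* Compute the two test sets. If $X$ is empty, then $Z=0$. Otherwise, we compute the leading sums of an adapted basis of $\mathcal A_{2r}$ for $i=\ell,\ell-1,\dots,0$. A subscript indicates which height is used.

For $i=\ell$, we have $\operatorname{lead}_\ell(f)=W(x)f(x)$, where $x$ is the first element of $X$ with $f(x)\neq0$.

To pass from $i$ to $i-1$, apply Lemma 7 to obtain $\operatorname{lead}_i$ on $\mathcal A_{2r+1}$. Let $f\in\mathcal A_{2r}$ be nonzero with $\operatorname{lev}_{i-1}(f)=s$. Since $h_i=2h_{i-1}+x_i$, we have $\operatorname{lev}_i(f)\ge2s$ and $\operatorname{lev}_i(x_if)\ge2s+1$. Also, $x_if$ agrees with $f$ at height $2s+1$. Thus
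$$\operatorname{lead}_{i-1}(f)=[\operatorname{lev}_i(f)=2s]\operatorname{lead}_i(f)+[\operatorname{lev}_i(x_if)=2s+1]\operatorname{lead}_i(x_if).$$
Both terms are known. At the end, return $\operatorname{lead}_0(1)$. $\square$

Removing the restrictions of Section 3.1 gives our main result.

**Theorem 1.** *There is a deterministic algorithm that evaluates every einsum expression with rational entries exactly in time $M^{O(\log m)}N^{O(1)}$. Here, $N$ is the input length, $m$ is the number of indices, and $M$ is the sparse contraction size, which gives no credit for cancellations. The algorithm is given neither $M$ nor a contraction order.*

*Proof.* *Scalar output and positive entries.* If some list is empty, the value is zero. Otherwise, clear the denominators. For each index, keep only the values that occur in the list of one chosen tensor with this index, and delete all entries that use other values. At most $M$ values remain. Encoding them in binary gives a Boolean network with $\ell\le m\lceil\log M\rceil$ variables, sparse contraction size at most $M$, and length $N^{O(1)}$. Choose $L=N^{O(1)}$ such that $2^L$ exceeds the product of the entry sums of the tensors. Then $Z<2^L$.

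For $r=1,2,\dots$, apply Lemma 8 to each of the first $(2n\ell2^r+1)L$ primes. Once $L$ different primes succeed, recover $Z$ by Chinese remaindering. For sufficient $r$, there are at most $2n2^r$ cells and $\ell$ height functions. Each resulting weight has at most $L$ prime divisors, so at least $L$ of the primes are good. The algorithm therefore stops no later than $r^*=\lceil2\log M\rceil$. Since $\ell\le mr^*$, we have throughout
$$B\le\sum_{j\le r^*}\binom{mr^*}{j}\le(3m)^{r^*}=M^{O(\log m)} .$$

*Signed entries.* Add a number $z$ to every listed entry. The value becomes a polynomial of degree at most $n$ in $z$. Evaluate it at $n+1$ integers that make all listed entries positive, and interpolate at $z=0$. The patterns are the same in all these evaluations.

*Output indices.* For an assignment $a$ to some output indices, delete the entries that contradict $a$ and sum over all indices. The patterns of this scalar expression are projections of subsets of the original patterns, so its sparse contraction size is at most $M$. With all listed entries replaced by one, its value tells whether $a$ extends to a solution. Build the output pattern one index at a time with this test. At most $M$ partial assignments survive at each step, and each has at most $N$ candidate extensions. Finally, evaluate the scalar expression for each full assignment to the output indices that survives. $\square$

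In particular, the running time is polynomial whenever $M$ is bounded, and quasi-polynomial whenever some order has polynomial size.

## 4 Lower bounds

In this section, we show that Theorem 1 cannot be obtained by optimizing the order, and that its exponent is nearly optimal. Both conclusions rest on complexity assumptions, and both hold already for scalar expressions with entries in $\{0,1\}$.

### 4.1 Good orders are hard to find

Join ordering is known to be hard to approximate when costs are computed from given selectivities [7]. Here, the costs are the true sizes, and the gap exceeds every quasi-polynomial. Our reduction encodes a constraint system by Horn clauses, in the spirit of [4].

We use the PCP theorem of Dinur et al. [11], as stated in [12, Theorem 1.5]. For every $\gamma>0$, there is a constant $\kappa$ with the following property. A SAT instance of length $\nu$ can be turned in polynomial time into constraints $1,\dots,R$ on variables $1,\dots,J$ over an alphabet $\Sigma$ of polynomial size. Each constraint involves at most $\kappa$ variables. Satisfiable instances give satisfiable systems. For unsatisfiable instances, no assignment satisfies more than a fraction $\delta=2^{-(\log\nu)^{1-\gamma}}$ of the constraints.

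Let $k$ be the largest integer with $k^\kappa<1/\delta$. We may assume $k\ge2$ and $J\ge8$. In the unsatisfiable case, whenever every variable is given a set of at most $k$ values, some constraint has no satisfying assignment from these sets. Otherwise, random values from the sets would satisfy an expected fraction of at least $k^{-\kappa}>\delta$.

Our expression has an index $\sigma$ with axis $\{1,\dots,J\}$. Its Boolean indices are $z_0,\dots,z_R$, $c_1,\dots,c_{2k}$, and $x_{j,a},y_{j,a}$ for $j\le J$ and $a\in\Sigma$. Its tensors are the indicators of the following conditions.

1. $x_{j,a}\to(\sigma=j)$, for all $j,a$.
2. $x_{j,a}\vee y_{j,a}$ and, as a separate tensor, $\neg x_{j,a}\vee y_{j,a}$, for all $j,a$.
3. The unit clause $z_0$, and $z_{t-1}\wedge\bigwedge_jy_{j,\alpha_j}\to z_t$ for every constraint $t$ and every satisfying assignment $\alpha$ to its variables.
4. $\neg z_R\vee\neg c_i$, for all $i$.
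5. The condition that is always true, on every pair $(c_i,c_{i'})$ with $i\ne i'$ and on every pair $(c_i,x_{j,a})$.

**Lemma 9.** *In the satisfiable case, $M\le N$. In the unsatisfiable case, $M\ge2^k$.*

*Proof.* *Satisfiable case.* Let $\alpha$ satisfy all constraints. We multiply in one tensor at a time.

- For each $j$ in turn, take the tensors of types 1 and 2 for $(j,\alpha_j)$. They force $y_{j,\alpha_j}=1$.
- Take $z_0$ and the implications that belong to $\alpha$, in order, followed by type 4. They force all $z_t=1$ and all $c_i=0$.
- For each $(j,a)$ in turn, take the remaining tensors that contain $x_{j,a}$. They force $y_{j,a}=1$, and $x_{j,a}$ is summed out.
- Take all other tensors.

At every step, once $\sigma$ is fixed, only $x_{\sigma,\alpha_\sigma}$ and the current pair $x_{j,a},y_{j,a}$ can vary among the open indices. So every intermediate pattern has at most $8J\le J^2\le N$ elements.

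*Unsatisfiable case.* In any order, take a lowest node whose tensors contain all $c_i$. It is not a leaf. One of its children $S$ contains at least $k$ of the $c_i$ and misses some $c_{i_0}$. No tensor with index $c_{i_0}$ is in $S$. By type 5, every $c_i$ and every $x_{j,a}$ that occurs in $S$ is therefore open. Let $L_j$ be the set of values $a$ for which $x_{j,a}$ occurs in $S$.

Suppose that $|L_j|>k$ for some $j$. Set $\sigma=j$, all $y$ and $z$ to one, all $c_i$ to zero, and $x_{j',a}=0$ for $j'\ne j$. Every choice of the $x_{j,a}$ gives a solution, so $|R_S|\ge2^k$.

Otherwise, some constraint $t$ has no satisfying assignment from the sets $L_j$. Set all $x$ to zero, $y_{j,a}=[a\in L_j]$, and $z_{t'}=[t'<t]$. Every choice of the $c_i$ satisfies all tensors in $S$, so again $|R_S|\ge2^k$. $\square$

For $\gamma=\varepsilon/2$ and large $\nu$, we have $\log k\ge(\log N)^{1-\varepsilon}$, because $N=\nu^{O(1)}$. This proves the following theorem.

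**Theorem 2.** *For every $0<\varepsilon<1$, it is NP-hard to distinguish scalar expressions with entries in $\{0,1\}$ and $M\le N$ from those with $\log M\ge2^{(\log N)^{1-\varepsilon}}$.*

A proposed order can be checked by running it with a cap on the list lengths. Hence, unless NP has quasi-polynomial algorithms, no quasi-polynomial algorithm finds an order of quasi-polynomial size, even when an order of linear size exists. Theorem 2 concerns orders only. The expressions above are easy to evaluate by other means.

### 4.2 The exponent is nearly optimal

For a bound on all evaluation algorithms, we use a cryptographic problem, an approach that goes back to [17] in proof complexity. Let $q\le d^{O(1)}$ be prime, and let $A\in\mathbb Z_q^{t\times d}$ with $d\log q<t=O(d\log q)$. We say that an algorithm *solves learning with errors* (LWE) [22] if, given any such $A$ and a vector $b\in\mathbb Z_q^t$,

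- it accepts whenever $b=As+e$ for some $s$ and some $e$ with all $|e_i|\le q/(8t)$, and
- it rejects with probability at least $1/3$ when $b$ is uniformly random.

*Ring-LWE* [18] is the special case where $d$ is a power of two, $q\equiv1 \pmod{2d}$, and $A$ is a stack of matrices of multiplications in $\mathbb Z_q[z]/(z^d+1)$. For general polynomial moduli, we know of no algorithm for either problem with running time $2^{d^{1-\Omega(1)}}$.

As usual, short dual vectors certify that $b$ is not of the first kind [3, 22]. Write $\|\cdot\|$ for the distance to the nearest integer. A *witness* is a vector $w\in\{-1,0,1\}^t$ with $A^\top w=0$ in $\mathbb Z_q^d$ and $\|b^\top w/q\|\ge1/4$. Since $2^t>q^d$, two vectors in $\{0,1\}^t$ have the same image under $A^\top$. For uniform $b$, their difference is a witness with probability at least $1/3$. We turn every witness into a good contraction order.

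Consider a linear circuit with $g$ wires, each carrying at most $\beta$ elements of $\mathbb Z_q$. Every gate applies a linear map from one or two incoming wires to one or two outgoing wires. Every wire has one source, a gate or an input, and one target, a gate or an output. The inputs carry the blocks of $w$. One output carries $b^\top w$, and the others carry the blocks of $A^\top w$.

**Lemma 10.** *From such a circuit, one can construct in time $(gq^\beta)^{O(1)}$ a scalar expression with entries in $\{0,1\}$ and the following properties. If $b=As+e$ with all $|e_i|\le q/(8t)$, then its value is positive. If a witness exists, then its value is zero and $M\le(32g)^g$.*

*Proof.* Let $L=32g$. For every wire $\omega$ and every vector $v$ that it can carry, introduce an index $y_{\omega,v}$. Its axis consists of the $L$ multiples of $1/L$ modulo one. The tensors are the indicators of the following conditions.

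1. For every gate and every choice of incoming vectors, with the resulting outgoing vectors: $\|\sum_{\text{in}}y_{\omega,v}-\sum_{\text{out}}y_{\omega,v}\|\le2/L$.
2. For every input wire with $t_\omega$ coordinates and every $v\in\{-1,0,1\}^{t_\omega}$: $\|y_{\omega,v}\|\le t_\omega/(8t)+1/(2L)$.
3. For every output wire of $A^\top w$: $y_{\omega,0}=0$.
4. For the output wire of $b^\top w$ and every $v\in\mathbb Z_q$: $\|y_{\omega,v}-v/q\|\le1/(2L)$.

Suppose that $b=As+e$ with all $|e_i|\le q/(8t)$. Assign linear forms $\varphi_\omega$ to the output wires, namely the blocks of $-s$ for $A^\top w$ and the identity for $b^\top w$. Pull them back through the circuit, so that the incoming and outgoing forms of each gate have the same sum. The input forms then sum to $b^\top w-s^\top A^\top w=e^\top w$, so they are the blocks of $e$. Rounding each $\varphi_\omega(v)/q$ to the nearest multiple of $1/L$ gives values $y_{\omega,v}$ that satisfy all conditions.

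Now let $w$ be a witness, and run the circuit on it. For each gate, input, and output, select the tensor that belongs to the vectors in this run. The selected tensors involve one index per wire. If they had a common solution, then adding their conditions would cancel all indices and give
$$\|b^\top w/q\|\le\frac{2g}{L}+\frac18+\frac{g}{2L}+\frac1{2L}<\frac14,$$
a contradiction. So the value is zero. Multiply in the selected tensors first, and then all others one at a time. The input lists and the early patterns have at most $L^g$ elements, and all later intermediate patterns are empty. $\square$

**Theorem 3.** *Let $0<\varepsilon<1$, and consider the problem of deciding whether a scalar einsum expression with entries in $\{0,1\}$ has value zero.*

*(a) An algorithm with running time $M^{O((\log m)^{1-\varepsilon})}N^{O(1)}$ would solve LWE in time $2^{O(d^{1-\varepsilon/4})}$.*

*(b) An algorithm with running time $2^{O((\log MN)^{2-\varepsilon})}$ would solve Ring-LWE in time $2^{O(d^{1-\varepsilon/4})}$.*

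*Proof.* Run the algorithm on the expression from Lemma 10, for as long as its guarantee allows when $M\le(32g)^g$. Reject exactly if it stops and reports zero. This meets both requirements, and it remains to choose the circuit. The output $b^\top w$ needs only a constant number of additional wires per input wire. Below, $\tilde O$ hides powers of $\log d$.

(a) Use blockwise matrix-vector multiplication with $\beta=\lceil d^{1-\varepsilon/3}\rceil$. Then $g=\tilde O(d^{2\varepsilon/3})$ and $\log m\le\log N=\tilde O(d^{1-\varepsilon/3})$. The logarithm of the running time is
$$\tilde O\big(d^{2\varepsilon/3}\cdot d^{1-\varepsilon}+d^{1-\varepsilon/3}\big)=\tilde O(d^{1-\varepsilon/3}).$$

(b) The transpose of multiplication by $a(z)$ is multiplication by $a(z^{-1})$. So $A^\top w$ is a sum of $O(\log q)$ products with fixed ring elements. Let $\beta=\Theta(\sqrt d)$ be a power of two, and let $k=d/\beta$. The first $\log k$ levels of the fast Fourier transform reduce a ring element modulo the $k$ factors $z^\beta-\zeta$ of $z^d+1$. Each level consists of $k/2$ gates $(u,v)\mapsto(u+\xi v,u-\xi v)$ on blocks of length $\beta$. One gate per block multiplies by the fixed residue, and the inverse transform recovers the product. Hence $g=\tilde O(\sqrt d)$ and $\log N=\tilde O(\sqrt d)$. The logarithm of the running time is $\tilde O(d^{1-\varepsilon/2})$. $\square$

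Theorem 1 achieves both running times with $\varepsilon=0$.

## 5 Limitations

First, the parameter $M$ gives no credit for entries that vanish by cancellation. This is no restriction for model counting or probabilistic inference. For quantum circuits, however, interference can make intermediate tensors much sparser than their patterns. Whether one can compete with the best order in that stronger sense remains open.

Second, the algorithm is not practical as stated, and we report no experiments. Its linear systems have quasi-polynomial size, and the constant in the exponent is large. It also uses subtraction and division, so it does not apply to arbitrary semirings.

Finally, Theorem 3 is conditional on the hardness of LWE and Ring-LWE. It leaves room for an improvement of the exponent by a factor of $(\log m)^{o(1)}$.

## 6 Conclusions

For dense tensors with small axes, a good contraction order can be found and then followed. For sparse tensors, finding an order and evaluating the expression are different problems. Finding an order within any quasi-polynomial factor of the best is NP-hard. Yet the mere existence of an order with patterns and input lists of size at most $M$ allows exact evaluation in time $M^{O(\log m)}N^{O(1)}$. Assuming that LWE needs nearly exponential time, this is essentially the price of not knowing the order.
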